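\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definiti}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{A short proof of the formula for the Lipschitz modulus of the argmin
mapping in convex quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
C\'{a}novas, Fukushima and Parra characterized the Aubin property of the
argmin mapping of a canonically perturbed convex quadratic program, and
expressed its Lipschitz modulus through the nominal data. We give a short
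proof of their theorem in full generality. Besides linear algebra and the
Weierstrass theorem, it uses only the Karush--Kuhn--Tucker conditions,
Carath\'{e}odory's theorem and the closedness of finitely generated cones. No
result from the stability theory of set-valued mappings is needed. The formula
for the metric projection onto a moving polyhedron is a particular case.

\medskip
\noindent\textbf{Key words.} Argmin mapping, convex quadratic programming,
Aubin property, Lipschitz modulus, metric projection.
\end{abstract}

\section{Introduction}

The question behind this paper is how fast the Euclidean projection
$\cP(z,b)$ of a point $z\in\R^n$ onto the polyhedron
\[
\cF(b):=\{x\in\R^n : Ax\le b\},\qquad b\in\R^m,
\]
can move when both $z$ and $b$ vary. Here $A$ is a fixed matrix with rows
$a_i'$, $i\in I:=\{1,\dots,m\}$, and the prime stands for transposition. More
generally, fix a symmetric positive semidefinite matrix $Q$ of order $n$ and
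consider the \emph{argmin mapping}
\[
\cS(c,b):=\arg\min\left\{\tfrac12x'Qx+c'x : x\in\cF(b)\right\},
\qquad (c,b)\in\R^n\times\R^m .
\]
The choice $Q=I_n$, $c=-z$ gives the projection, and $Q=0$ gives linear
programming.

The qualitative Lipschitz behavior of such mappings has a long history. See
Yen \cite{Yen95} for the projection, \cite{BGKKT82,Klatte26,Robinson} for
quadratic programs and polyhedral multifunctions, and Ralph and Dempe
\cite{RD95} for piecewise smooth solutions of nonlinear programs with
nonunique multipliers. If $Q$ is positive definite, the solution is piecewise
affine in the parameter \cite{BMDP02}; the complexity of computing its global
Lipschitz constant is studied in \cite{LLY26}. For $Q=0$, the exact local
constant, called the \emph{Lipschitz modulus}, was found in \cite{CGP08}.

The closest earlier work is that of C\'{a}novas, Fukushima and Parra. Their
main result \cite[Theorem 3]{CFP25} states that $\cS$ has the Aubin property
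exactly when finitely many Karush--Kuhn--Tucker (KKT) matrices are
nonsingular, and it computes the modulus from their inverses. Their proof is
the only one known to us. It develops a stability theory for subproblems,
describes outer limits of families of index sets, and obtains lower
semicontinuity from recession cones of level sets. It also invokes three
general theorems: the local single-valuedness of argmin mappings with the
Aubin property \cite[Corollary 4.7]{KlKu02}, the upper Lipschitz continuity of
polyhedral multifunctions \cite[Proposition 1]{Robinson}, and Li's passage from
upper Lipschitz constants to Lipschitz constants \cite[Theorem 2.1]{Li94}.

Our aim is to prove the same theorem without any of these steps. For
sufficiency, we work in the parameter space, where each index set determines a
closed convex cone. Only the cones containing the nominal parameter matter
locally. This observation gives uniqueness and the upper estimate, and it also
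gives existence of solutions when applied to the problem confined to a box.
For necessity, we show that the Aubin property makes each KKT matrix
\emph{surjective}. The identity that proves this gives the lower estimate as
well.

The individual devices are familiar, and our contribution is the way they are
combined. The cones are a version of the critical regions of parametric
quadratic programming \cite{BGKKT82,BMDP02} and of the complementary cones of
linear complementarity \cite{CPS92}. Discarding the closed pieces that miss
the nominal parameter is an idea used by Robinson \cite{Robinson}. Adding up
estimates along a subdivided segment is standard; see
\cite{CCGP23,Hager79,Scholtes}. From \cite{CFP25} we take the notation, the
kernel computation in Lemma \ref{lem:kernel}, and the two perturbations
combined in \eqref{eq:hat}, which occur separately in the proofs of
Propositions 4 and 5 there.

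Section 2 collects definitions and elementary facts. Sections 3 and 4, which
are independent of each other, prove the upper and the lower estimate. Section
5 deduces the theorem. Section 6 compares the two proofs and returns to the
metric projection.

\section{Preliminaries and first results}

Let $\|\cdot\|$ be any norm on the space of variables $\R^n$, with dual norm
$\|\cdot\|_*$. We write $p=(c,b)$ for the parameter and put
\[
\|p\|:=\max\{\|c\|_*,\|b\|_\infty\}.
\]
For $D\subset I$, the same formula defines the norm of $\R^n\times\R^D$, and
$A_D$ and $b_D$ consist of the rows of $A$ and $b$ indexed by $D$. Linear maps
carry the induced operator norms. The set $D=\emptyset$ is allowed, in which
case the blocks indexed by $D$ are absent. By $\cone X$ we mean the set of
nonnegative linear combinations of elements of $X$, with
$\cone\emptyset=\{0\}$. Note that each set $\cS(p)$ is closed and convex, and
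that $u'Qu=0$ implies $Qu=0$.

\subsection{On the Aubin property}

Fix a nominal parameter $\bar p=(\bar c,\bar b)$ and a point
$\bar x\in\cS(\bar p)$. The \emph{Aubin property} of $\cS$ at $(\bar p,\bar x)$
means that, for some $\kappa\ge0$ and some open neighborhoods $U$ of $\bar x$
and $V$ of $\bar p$,
\begin{equation}\label{eq:aubin}
d\bigl(x^2,\cS(p^1)\bigr)\le\kappa\|p^2-p^1\|
\quad\text{for all } p^1,p^2\in V,\ x^2\in\cS(p^2)\cap U,
\end{equation}
where the distance to the empty set is $+\infty$. The infimum of these
constants $\kappa$ is the \emph{Lipschitz modulus} $\lip\cS(\bar p,\bar x)$.

\medskip
\noindent\textbf{Assumption.} As in \cite{CFP25}, the nominal system has a
\emph{Slater point}, that is, a point $y$ with $a_i'y<\bar b_i$ for all
$i\in I$.

\subsection{KKT sets of indices}

Let $I_b(x):=\{i\in I: a_i'x=b_i\}$. Call $D\subset I$ \emph{independent} if
the rows of $A_D$ are linearly independent. We use three textbook facts; see
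\cite[Sections 28, 17 and 19]{Rock70}, respectively.

\begin{itemize}
\item[(F1)] (KKT conditions.) One has $x\in\cS(c,b)$ if and only if $Ax\le b$
and $-(Qx+c)\in\cone\{a_i:i\in I_b(x)\}$.
\item[(F2)] (Carath\'{e}odory.) For $J\subset I$, each element of
$\cone\{a_i:i\in J\}$ lies in $\cone\{a_i:i\in D\}$ for some independent
$D\subset J$.
\item[(F3)] A finitely generated convex cone is closed.
\end{itemize}

\begin{definiti}[see \cite{CFP25,chlp16}]
Consider the sets $D\subset I_{\bar b}(\bar x)$ such that
$-(Q\bar x+\bar c)\in\cone\{a_i:i\in D\}$. Those that are minimal under
inclusion form the family $\cM=\cM_{\bar c,\bar b}(\bar x)$. Those that are
independent form the family $\cL=\cL_{\bar c,\bar b}(\bar x)$.
\end{definiti}

By (F1) and (F2), $\emptyset\ne\cM\subset\cL$. By finiteness, each member of
$\cL$ contains a member of $\cM$. Put
\[
M_D:=\begin{pmatrix}Q&A_D'\\ A_D&0\end{pmatrix}.
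\]
We say that $D$ \emph{certifies $x$ at $p=(c,b)$} if $D$ is independent and
some $\lambda\in\R^D$ satisfies
\begin{equation}\label{eq:kkt}
M_D\binom{x}{\lambda}=\binom{-c}{b_D},\qquad Ax\le b,\qquad\lambda\ge0 .
\end{equation}
Thus $\cL$ consists of the sets that certify $\bar x$ at $\bar p$, and (F1)
and (F2) give
\begin{equation}\label{eq:cert}
x\in\cS(p)\iff\text{some } D \text{ certifies } x \text{ at } p .
\end{equation}
If $M_D$ is nonsingular, then \eqref{eq:kkt} forces $x=G_Dp$, where $G_D$ is
the linear map
\[
G_Dp:=\begin{pmatrix}I_n&0\end{pmatrix}M_D^{-1}\binom{-c}{b_D}.
\]
Since $(c,b)\mapsto(-c,b_D)$ maps the unit ball onto the unit ball,
\begin{equation}\label{eq:norm}
\|G_D\|=\left\|\begin{pmatrix}I_n&0\end{pmatrix}M_D^{-1}\right\| .
\end{equation}

\begin{lem}\label{lem:kernel}
Let $D$ be independent and $D_0\subset D$. If $M_{D_0}$ is nonsingular, so is
$M_D$.
\end{lem}

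\begin{proof}
Suppose that $Qu+A_D'\mu=0$ and $A_Du=0$. Then $u'Qu=-\mu'A_Du=0$, so $Qu=0$.
Hence $(u,0)\in\ker M_{D_0}$, and $u=0$. Now $A_D'\mu=0$, and independence
gives $\mu=0$.
\end{proof}

\section{KKT cones and the upper estimate}

For independent $D$, let $C_D$ be the set of parameters at which $D$ certifies
some point. Solving \eqref{eq:kkt} for $(c,b)$, we get
\[
C_D=\left\{(-Qx-A_D'\lambda,\;Ax+w):\ x\in\R^n,\ \lambda\in\R^D_+,\
w\in\R^m_+,\ w_D=0\right\}.
\]
This is a finitely generated convex cone, so it is closed by (F3).

\begin{lem}\label{lem:cover}
Assume $\cS(\bar p)=\{\bar x\}$. There is an open ball $V$ centered at
$\bar p$ such that, for all $p\in V$:

$(i)$ every set that certifies a point at $p$ belongs to $\cL$;

$(ii)$ $\cS(p)\neq\emptyset$.
\end{lem}

\begin{proof}
$(i)$ By \eqref{eq:cert}, the only point that can be certified at $\bar p$ is
$\bar x$. So the finitely many closed cones $C_D$ with $D\notin\cL$ miss
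$\bar p$, and hence they miss a ball around $\bar p$.

$(ii)$ Let $y$ be a Slater point and take
$R>\max\{\|\bar x\|_\infty,\|y\|_\infty\}$. Append to the problem the $2n$
constraints $\pm x_j\le R$. They hold strictly at $\bar x$, so the new problem
has the same unique nominal solution and the same family $\cL$. For $p$ near
$\bar p$, its feasible set is compact and contains $y$, so it has an optimal
solution $x$. By \eqref{eq:cert} and $(i)$, both applied to the new problem,
$x$ is certified there by some $D\in\cL$ if $p$ is near enough to $\bar p$.
This $D$ contains none of the appended indices. Therefore it also certifies
$x$ in the original problem, and $x\in\cS(p)$.
\end{proof}

\begin{prop}\label{prop:upper}
Assume that $\cS(\bar p)=\{\bar x\}$ and that $M_D$ is nonsingular for all
$D\in\cL$. Then, on the ball $V$ of Lemma \ref{lem:cover}, $\cS$ is
single-valued and Lipschitz continuous with constant
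$\kappa:=\max_{D\in\cL}\|G_D\|$.
\end{prop}

\begin{proof}
For $p\in V$, \eqref{eq:cert} and Lemma \ref{lem:cover} give
\[
\emptyset\ne\cS(p)\subset\{G_Dp:D\in\cL\}.
\]
A nonempty finite convex set is a singleton, so $\cS(p)=\{x(p)\}$. Moreover,
the cones $C_D$ with $D\in\cL$ cover $V$, and $x(p)=G_Dp$ on $V\cap C_D$.

Let $p,q\in V$ be distinct. These cones meet the segment $[p,q]$ in finitely
many closed subsegments, which cover it. List all their endpoints in order as
$p=p^0,p^1,\dots,p^k=q$. Each $[p^{j-1},p^j]$ lies in one of the subsegments,
namely any one that contains its midpoint. Hence
\[
\|x(q)-x(p)\|\le\sum_{j=1}^k\|x(p^j)-x(p^{j-1})\|
\le\kappa\sum_{j=1}^k\|p^j-p^{j-1}\|=\kappa\|q-p\|.\qedhere
\]
\end{proof}

\section{Aubin property and the lower estimate}

The next result does not assume that any of the problems has a unique
solution.

\begin{prop}\label{prop:lower}
If \eqref{eq:aubin} holds, then for every $D\in\cL$ the matrix $M_D$ is
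nonsingular and $\|G_D\|\le\kappa$.
\end{prop}

\begin{proof}
Let $\bar\lambda$ be the multiplier with which $D$ certifies $\bar x$ at
$\bar p$. Define
\begin{equation}\label{eq:hat}
\hat c:=\bar c-\varepsilon\sum_{i\in D}a_i,\qquad
\hat b_i:=\begin{cases}\bar b_i,&i\in D,\\
\bar b_i+\varepsilon,&i\notin D,\end{cases}
\end{equation}
with $\varepsilon>0$ so small that $\hat p:=(\hat c,\hat b)\in V$. Then $D$
certifies $\bar x$ at $\hat p$ with the positive multipliers
$\hat\lambda_i:=\bar\lambda_i+\varepsilon$, and $a_i'\bar x<\hat b_i$ for
$i\notin D$. In particular, $\bar x\in\cS(\hat p)$. By \eqref{eq:aubin} and
the closedness of $\cS(p)$, for each $p=(c,b)\in V$ we can choose $x\in\cS(p)$
with
\begin{equation}\label{eq:near}
\|x-\bar x\|\le\kappa\|p-\hat p\| .
\end{equation}

As $p\to\hat p$ we have $x\to\bar x$, so $I_b(x)\subset D$ for $p$ near
$\hat p$. By (F1), $-(Qx+c)=A_D'\lambda$ for some $\lambda\in\R^D_+$ that
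vanishes outside $I_b(x)$. Since $A_D'\lambda\to A_D'\hat\lambda$ and $A_D'$
is injective, $\lambda\to\hat\lambda$. Thus, for all $p$ near enough to
$\hat p$, every coordinate of $\lambda$ is positive. This forces $I_b(x)=D$,
and therefore
\[
M_D\binom{x-\bar x}{\lambda-\hat\lambda}
=\binom{-(c-\hat c)}{b_D-\hat b_D}.
\]
The right-hand sides fill a neighborhood of the origin. So the square matrix
$M_D$ is surjective, and hence nonsingular. The same identity now gives
$x-\bar x=G_D(p-\hat p)$, and \eqref{eq:near} becomes
$\|G_D(p-\hat p)\|\le\kappa\|p-\hat p\|$ for all $p$ near $\hat p$. By
homogeneity, $\|G_D\|\le\kappa$.
\end{proof}

\section{Lipschitz modulus of the argmin mapping}

We can now deduce the theorem of C\'{a}novas, Fukushima and Parra. The Slater
assumption remains in force.

\begin{theo}[{\cite[Theorem 3]{CFP25}}]\label{th:main}
If $\cS(\bar c,\bar b)=\{\bar x\}$, these three statements are equivalent:

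$(i)$ $\cS$ has the Aubin property at $((\bar c,\bar b),\bar x)$;

$(ii)$ $M_D$ is nonsingular for every $D\in\cM_{\bar c,\bar b}(\bar x)$;

$(iii)$ $M_D$ is nonsingular for every $D\in\cL_{\bar c,\bar b}(\bar x)$.

\noindent When they hold,
\begin{equation}\label{eq:main}
\lip\cS\bigl((\bar c,\bar b),\bar x\bigr)
=\max_{D\in\cL_{\bar c,\bar b}(\bar x)}
\left\|\begin{pmatrix}I_n&0_{n\times|D|}\end{pmatrix}M_D^{-1}\right\| .
\end{equation}
\end{theo}

\begin{proof}
The equivalence $(ii)\Leftrightarrow(iii)$ follows from Lemma
\ref{lem:kernel}, because $\cM\subset\cL$ and each member of $\cL$ contains a
member of $\cM$. In view of \eqref{eq:norm}, Proposition \ref{prop:upper}
gives $(iii)\Rightarrow(i)$ and `$\le$' in \eqref{eq:main}, while Proposition
\ref{prop:lower} gives $(i)\Rightarrow(iii)$ and `$\ge$'.
\end{proof}

The following remark and example are not needed for the proof.

\begin{rem}
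The theorem holds for any $\bar x\in\cS(\bar p)$, without the uniqueness
hypothesis. That hypothesis was used only to apply Proposition
\ref{prop:upper}, and it follows from $(ii)$. Indeed, take $D\in\cM$. By
minimality, its multiplier $\bar\lambda$ has positive coordinates. If
$\bar x+u\in\cS(\bar p)$, then $A_Du\le0$, and equality of the two objective
values reads
\[
\tfrac12u'Qu+\bar\lambda'(-A_Du)=0 .
\]
Both terms are nonnegative, so $Qu=0$ and $A_Du=0$. Hence
$(u,0)\in\ker M_D$, and $u=0$.
\end{rem}

The example shows why Proposition \ref{prop:lower} moves the base point from
$\bar p$ to $\hat p$: comparisons with the nominal problem alone may not
detect the modulus.

\begin{exa}
In the Euclidean plane, take $Q=I_2$, $a_1=(1,\frac1{10})'$,
$a_2=(1,-\frac1{10})'$ and $\bar p=0$. Then $\bar x=0$, $\cM=\{\emptyset\}$,
and $\cL$ consists of all subsets of $\{1,2\}$. We have $\|G_\emptyset\|=1$,
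$\|G_{\{1\}}\|=\|G_{\{2\}}\|=\sqrt{201/101}$, and
\[
G_{\{1,2\}}p=A^{-1}b=\bigl(\tfrac12(b_1+b_2),\,5(b_1-b_2)\bigr)',
\qquad\|G_{\{1,2\}}\|=10 .
\]
So $\lip\cS(\bar p,\bar x)=10$. On the other hand, $\cP(\cdot,b)$ is
nonexpansive and $(-\|b\|_\infty,0)'\in\cF(b)$, whence
\[
\|x(p)-\bar x\|_2=\|\cP(-c,b)\|_2\le\|c\|_2+\|\cP(0,b)\|_2
\le\|c\|_2+\|b\|_\infty\le2\|p-\bar p\| .
\]
The calmness modulus $\limsup_{p\to\bar p}\|x(p)-\bar x\|_2/\|p-\bar p\|$ is
therefore at most $2$. In particular, the equality of the calmness and
Lipschitz moduli stated in \cite[Corollary 2]{Camacho26} does not hold in
general.
\end{exa}

\section{Conclusions}

Theorem \ref{th:main} has been proved with the hypotheses and conclusions of
\cite[Theorem 3]{CFP25}. In particular, $Q$ may be singular, the active rows
may be linearly dependent, and the norm on $\R^n$ is arbitrary. The table
shows what replaces each part of the original argument.

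\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{3.5cm}|p{5.3cm}|l|}
\hline
Step & In \cite{CFP25} & Here\\ \hline
$(ii)\Leftrightarrow(iii)$ & Proposition 6, Corollary 3 &
Lemma \ref{lem:kernel}\\
Index sets near $\bar p$ & Proposition 5$(i)$, $(iii)$ &
Lemma \ref{lem:cover}$(i)$\\
Existence near $\bar p$ & Lemmas 2 and 3, Proposition 7 &
Lemma \ref{lem:cover}$(ii)$\\
Uniqueness and `$\le$' & Theorem 2, Proposition 7, and the theorems from
\cite{Li94,Robinson} & Proposition \ref{prop:upper}\\
Necessity and `$\ge$' & Theorem 2, Corollaries 1 and 2, Propositions 4 and
5$(ii)$, and the theorem from \cite{KlKu02} & Proposition \ref{prop:lower}\\
\hline
\end{tabular}
\end{center}

Finally, consider the metric projection, so that $Q=I_n$ and $c=-z$. Lemma
\ref{lem:kernel} with $D_0=\emptyset$ shows that $M_D$ is nonsingular for every
independent $D$. With $A_D^+:=A_D'(A_DA_D')^{-1}$, the equation in
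\eqref{eq:kkt} gives $x=(I_n-A_D^+A_D)z+A_D^+b_D$. Under the Slater
assumption, \eqref{eq:main} thus becomes the formula of
\cite[Section 7]{CFP25},
\[
\lip\cP\bigl((\bar z,\bar b),\bar x\bigr)
=\max_{D\in\cL_{-\bar z,\bar b}(\bar x)}
\left\|\begin{pmatrix}I_n-A_D^+A_D&\ A_D^+\end{pmatrix}\right\|,
\qquad\bar x=\cP(\bar z,\bar b).
\]

\begin{thebibliography}{99}

\bibitem{BGKKT82} B. BANK, J. GUDDAT, D. KLATTE, B. KUMMER, K. TAMMER,
\emph{Non-Linear Parametric Optimization}, Akademie-Verlag, Berlin, 1982.

\bibitem{BMDP02} A. BEMPORAD, M. MORARI, V. DUA, E. N. PISTIKOPOULOS,
\emph{The explicit linear quadratic regulator for constrained systems}.
Automatica 38, 3--20 (2002)

\bibitem{Camacho26} J. CAMACHO, \emph{Bridging local and semilocal stability:
A topological approach}. arXiv:2603.10542 (2026)

\bibitem{CCGP23} J. CAMACHO, M. J. C\'{A}NOVAS, H. GFRERER, J. PARRA,
\emph{Hoffman constant of the argmin mapping in linear optimization}.
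arXiv:2307.01034 (2023)

\bibitem{CFP25} M. J. C\'{A}NOVAS, M. FUKUSHIMA, J. PARRA, \emph{Lispchitz}
[sic] \emph{modulus of the argmin mapping in convex quadratic optimization}.
arXiv:2511.11455 (2025)

\bibitem{CGP08} M. J. C\'{A}NOVAS, F. J. G\'{O}MEZ-SENENT, J. PARRA, \emph{On
the Lipschitz modulus of the argmin mapping in linear semi-infinite
optimization}. Set-Valued Anal. 16, 511--538 (2008)

\bibitem{chlp16} M. J. C\'{A}NOVAS, R. HENRION, M. A. L\'{O}PEZ, J. PARRA,
\emph{Outer limit of subdifferentials and calmness moduli in linear and
nonlinear programming}. J. Optim. Theory Appl. 169, 925--952 (2016)

\bibitem{CPS92} R. W. COTTLE, J.-S. PANG, R. E. STONE, \emph{The Linear
Complementarity Problem}, Academic Press, Boston, 1992.

\bibitem{Hager79} W. W. HAGER, \emph{Lipschitz continuity for constrained
processes}. SIAM J. Control Optim. 17, 321--338 (1979)

\bibitem{Klatte26} D. KLATTE, \emph{Lipschitz stability for a class of
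parametric optimization problems with polyhedral feasible set mapping}.
Comput. Manag. Sci. 23, article 4 (2026)

\bibitem{KlKu02} D. KLATTE, B. KUMMER, \emph{Nonsmooth Equations in
Optimization: Regularity, Calculus, Methods and Applications}, Kluwer
Academic, Dordrecht, 2002.

\bibitem{Li94} W. LI, \emph{Sharp Lipschitz constants for basic optimal
solutions and basic feasible solutions of linear programs}. SIAM J. Control
Optim. 32, 140--153 (1994)

\bibitem{LLY26} X. LI, K. LIU, K. YOU, \emph{APX-hardness of computing
Lipschitz constants for multi-parametric quadratic programs}.
arXiv:2606.03862 (2026)

\bibitem{RD95} D. RALPH, S. DEMPE, \emph{Directional derivatives of the
solution of a parametric nonlinear program}. Math. Program. 70, 159--172
(1995)

\bibitem{Robinson} S. M. ROBINSON, \emph{Some continuity properties of
polyhedral multifunctions}. Math. Programming Stud. 14, 206--214 (1981)

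\bibitem{Rock70} R. T. ROCKAFELLAR, \emph{Convex Analysis}, Princeton
University Press, Princeton, 1970.

\bibitem{Scholtes} S. SCHOLTES, \emph{Introduction to Piecewise
Differentiable Equations}, Springer, New York, 2012.

\bibitem{Yen95} N. D. YEN, \emph{Lipschitz continuity of solutions of
variational inequalities with a parametric polyhedral constraint}. Math. Oper.
Res. 20, 695--708 (1995)

\end{thebibliography}
\end{document}
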